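\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm,geometry,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=0.4em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
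\newcommand{\ee}{\mathrm{e}}
\allowdisplaybreaks

\title[Exact entry counts of fixed-rank random matrices]{On the probability that a fixed-rank random matrix\\ over a finite field has prescribed entry counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a prime power $q$ and an integer $r\ge2$ with $(q,r)\ne(2,2)$, and let $\bM$ be a uniformly random $m\times n$ matrix of rank $r$ over $\F_q$. For $m,n\to+\infty$ with $m\asymp n$, we prove a local limit theorem for the numbers of occurrences of all the elements of $\F_q$ in $\bM$. The number of entries in a nonempty set $\cA\subseteq\F_q^*$ is known to be asymptotically normal. We show that its point probabilities are given by the normal density times a sum-of-divisors function, modified at finitely many primes, if and only if $|im-jn|/\sqrt n\to+\infty$ for all fixed integers $i,j>0$. A second formula for the joint counts covers all $m\asymp n$, including square matrices. For $q\ge3$, we also express the asymptotic probability that all nonzero elements occur equally often through values of Dedekind zeta functions of cyclotomic fields.
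\end{abstract}

\maketitle

\section{Introduction}

Let $\F_q$ be the field with $q$ elements, let $p$ be its characteristic, and let $\bM$ be uniformly distributed among the $m\times n$ matrices of rank $r$ over $\F_q$. For $\cA\subseteq\F_q$, write $\ct_\cA(\bM)$ for the number of entries of $\bM$ lying in $\cA$. The \emph{weight} of $\bM$ is $\ct_{\F_q^*}(\bM)$.

Migler, Morrison, and Ogle~\cite{MMO} proposed to count matrices by rank and weight. They did so in rank one, and found the mean weight in every rank. Sanna~\cite{S1,S2} proved that $\ct_\cA(\bM)$ is asymptotically normal when $q,r$ and $\varnothing\ne\cA\subsetneq\F_q$ are fixed. Chan and Xiong~\cite{CX} extended this to several ranges in which $r\to+\infty$. For statistics of the entries of invertible matrices, see Gorodetsky~\cite{Go}.

The proof in~\cite{S2} writes $\ct_\cA(\bM)$ as a linear function of the numbers of zero rows and zero columns, plus a bilinear expression in multiplicative characters, which is negligible at the scale of the standard deviation. We ask what this second term does at the finest scale: \emph{with what probability does each element of $\F_q$ occur exactly a prescribed number of times?} The answer turns out to depend on how certain cyclotomic integers factor. We know of no earlier local limit theorem for these counts in a fixed rank $r\ge2$.

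Throughout, $q$ and $r\ge2$ are fixed and $(q,r)\ne(2,2)$, so that
\[
N:=\frac{q^r-1}{q-1}\ge4 .
\]
By transposition we assume $m\le n$, and limits are taken along sequences with $m\to+\infty$. By taking complements, it is enough to consider nonempty sets $\cA\subseteq\F_q^*$. Let $\varphi_\cA$ be the normal density with the mean and the variance found in~\cite{S2}, namely
\[
\mu_\cA:=|\cA|q^{-1}(1-q^{-r})mn,\qquad \sigma_\cA^2:=|\cA|^2q^{-r-2}(1-q^{-r})(m+n)mn .
\]
Let $\K_d$ be the $d$th cyclotomic field, with ring of integers $\cO_d$ and Dedekind zeta function $\zeta_{\K_d}$. For $x\in\cO_d$ and $s>2$, put
\[
\Delta_d(x;s):=\frac1{\zeta_{\K_d}(s)}\sum_{\mathfrak a\ni x}\Nm(\mathfrak a)^{1-s},
\]
where $\mathfrak a$ runs over nonzero ideals. Thus $\Delta_1(k;s)=\zeta(s)^{-1}\sum_{j\mid k}j^{1-s}$.

We begin with the local form of Sanna's theorem.

\begin{theorem}\label{thm:A}
Fix a nonempty $\cA\subseteq\F_q^*$, and let $s$ be $N$ times the number of multiplicative characters $\chi$ of $\F_q$ with $\sum_{a\in\cA}\chi(a)\ne0$. There is a function $C_\cA(k)\asymp1$, depending only on the valuations of $k$ at finitely many primes, with the following property. If $m\asymp n$, then
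\begin{equation}\label{eq:A}
\PP[\ct_\cA(\bM)=k]=C_\cA(k)\,\Delta_1(k;s)\,\varphi_\cA(k)+o(1/\sigma_\cA)
\end{equation}
holds uniformly for $k\in\Z$ if and only if
\begin{equation}\label{eq:nonres}
|im-jn|/\sqrt n\to+\infty\quad\text{for all fixed integers } i,j>0 .
\end{equation}
\end{theorem}

For instance, \eqref{eq:A} holds if $m/n$ tends to an irrational number, and fails if $m=n$. The central limit theorem sees only the size of $\cA$, whereas the exponent $s$ sees its multiplicative structure.

\begin{theorem}\label{thm:bal}
Let $q\ge3$ and $m\le n=o(m^{N-1})$. The probability that all the elements of $\F_q^*$ occur equally often in $\bM$ is asymptotic to
\[
\frac{c_{q,r}}{(mn)^{(q-2)/2}}\prod_{\substack{d\mid q-1\\ d>1}}\frac{\zeta_{\K_d}(N-1)}{\zeta_{\K_d}(N)},
\]
where $c_{q,r}>0$ is a computable algebraic multiple of a power of $\pi$. For $q=3$ and $r=2$, this probability is asymptotic to $81\sqrt3\,\zeta(3)/(2\pi^4\sqrt{mn})$.
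\end{theorem}

Our main theorem concerns the joint distribution of the counts, and needs some more definitions. Fix a generator $g$ of $\F_q^*$ and a nonempty set $\cD$ of positive divisors of $q-1$. Let $F$ be the product of the cyclotomic polynomials with index in $\cD$, and put $D:=\deg F$ and $R:=\Z[T]/(F)$. Define $[\,\cdot\,]\colon\F_q\to R$ by $[0]:=0$ and $[g^k]:=T^k$, and let
\[
\ct(\bM):=\sum_{a\in\F_q^*}\ct_{\{a\}}(\bM)\,[a]\in R .
\]
If $\cD$ contains all the divisors of $q-1$, then $\ct(\bM)$ is the full list of counts. If $\cD=\{1\}$, it is the weight. If $\cD=\{d\}$, it is the sum of a character of order $d$ over the entries of $\bM$.

For $h\in R$ and $d\in\cD$, let $h_d\in\cO_d$ be the image of $h$ under $T\mapsto e^{2\pi\mathrm i/d}$. Each multiplicative character $\chi$ with order in $\cD$ gives a homomorphism $R\to\C$, $T\mapsto\chi(g)$, still denoted by $\chi$. The trivial character is $\chi_0$.

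Let $G_k^\R$ and $G_k^\C$ be the densities of $\xi_1\eta_1+\dots+\xi_k\eta_k$, where the $\xi_i,\eta_i$ are independent standard normal variables, respectively real and circular complex (with $\E|\xi_i|^2=1$). These are variance-gamma densities (cf.~\cite{Ga}). In terms of Bessel functions,
\[
G_k^\R(x)=\frac{(|x|/2)^{(k-1)/2}K_{(k-1)/2}(|x|)}{\sqrt\pi\,\Gamma(k/2)},\qquad
G_k^\C(z)=\frac{2|z|^{k-1}K_{k-1}(2|z|)}{\pi\,\Gamma(k)} .
\]
Put $\kappa:=(q-1)q^{-(r+1)/2}\sqrt{mn}$ and
\[
\rho(h):=|\disc F|^{1/2}\prod_{\chi=\overline\chi\ne\chi_0}\frac{G_N^\R(\chi(h)/\kappa)}{\kappa}\prod_{\{\chi,\overline\chi\},\ \chi\ne\overline\chi}\frac{G_N^\C(\chi(h)/\kappa)}{2\kappa^2},
\]
where only characters with order in $\cD$ appear.

Finally, let $u_1,\dots,u_N$ span the $N$ lines through the origin of $\F_q^r$, and let $\bB:=([u_i\cdot u_j])\in R^{N\times N}$. With $\ba,\bb$ independent and uniform in $(R/LR)^N$, define the \emph{singular series}
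\[
\fS(h):=\lim_{L} L^D\,\PP[\ba\bB\bb^\top\equiv h \bmod L],
\]
where $L$ runs through the factorials. If $1\in\cD$, put $\Sigma(\ba):=\sum_i\chi_0(a_i)$, and define $\fS(h;x,y)$ in the same way, conditioning on $\Sigma(\ba)\equiv x$ and $\Sigma(\bb)\equiv y$ modulo $L$.

\begin{theorem}\label{thm:main}
The following formulas hold uniformly for $h\in R$.
\begin{enumerate}
\item\label{i} If $1\notin\cD$ and $m\le n=o(m^{N-1})$, then
\[
\PP[\ct(\bM)=h]=\fS(h)\rho(h)+o\big((mn)^{-D/2}\big).
\]
\item\label{ii} If $1\in\cD$, $m\asymp n$, and \eqref{eq:nonres} holds, then
\[
\PP[\ct(\bM)=h]=\fS(h)\rho(h)\varphi_{\F_q^*}(h_1)+o(n^{-D-1/2}).
\]
\item\label{iii} If $1\in\cD$ and $m\asymp n$, then
\[
\PP[\ct(\bM)=h]=\rho(h)\,\E\!\left[\fS(h;m',n')\frac{\sqrt q}{\kappa}\,G_{N-1}^\R\!\left(\frac{\sqrt q\,(h_1-w)}{\kappa}\right)\right]+o(n^{-D-1/2}),
\]
where $w:=q^{r-1}m'n'/N$, and $m',n'$ are independent binomial variables with $m$ and $n$ trials and success probability $1-q^{-r}$.
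\end{enumerate}
Moreover, $\fS(h)\asymp1$, and $\fS(h)$ is an Euler product that agrees with $\prod_{d\in\cD}\Delta_d(h_d;N)$ at every prime not dividing $q(q-1)$.
\end{theorem}

Lemma~\ref{lem:local} describes the other Euler factors of $\fS(h)$, and almost all those of $\fS(h;x,y)$. The factor at $p$ is given by sums of digits in base $p$. Since $\fS(h)\asymp1$, parts \ref{i} and \ref{ii} are asymptotic formulas whenever each $\chi(h)$ lies within a bounded number of standard deviations of the mean of $\chi(\ct(\bM))$.

Here is an outline of the proof. As in~\cite{S2}, we use full-rank factorization and separate rows from columns by multiplicativity. This writes $\ct(\bM)$ as $\ba\bB\bb^\top$ for two independent random walks $\ba,\bb$ in $R^N$, and we then apply the circle method. There are up to $q-1$ bilinear equations, some combination of which can have rank $q+1$ only. The general theorems of Birch~\cite{Bi} and Schindler~\cite{Sc} ask for a rank quadratic in the number of equations. We avoid this requirement by bounding the characteristic function by a product over the fields $\K_d$, in each of which there is a single equation. (On the gain from working over a number field, see Skinner~\cite{Sk}.) The walks have a drift in the direction of $\chi_0$, which creates further peaks of the characteristic function when \eqref{eq:nonres} fails. A similar interference between linear and quadratic terms was found by Berkowitz, Sah, and Sawhney~\cite{BSS} for arithmetic progressions in random sets. The expansion of $\Delta_1$ as a singular series is due to Ramanujan~\cite{Ra}.

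The case $(q,r)=(2,2)$ is left open; see Remark~\ref{rmk}.

\section{General notations and definitions}

Implied constants, and constants $c>0$ that may change from line to line, can depend on $q,r,\cD,\cA$. We write $\ee(x):=e^{2\pi\mathrm ix}$, and $\mathbbm1[\,\cdot\,]$ for an indicator. The letter $\ell$ denotes a prime.

The map $h\mapsto(h_d)$ embeds $R$ with finite index in $\cO:=\prod_{d\in\cD}\cO_d$. Put $R_\Q:=R\otimes\Q$, $R_\infty:=R\otimes\R$, $R_\ell:=R\otimes\Z_\ell$, and $\widetilde R_\ell:=\cO\otimes\Z_\ell$. We have $R_\ell=\widetilde R_\ell$ if $\ell\nmid q-1$, because then $\ell\nmid\disc F$. An element $\theta\in R_\infty$ has components $\theta_d\in\K_d\otimes\R$. On these algebras, $|\cdot|$ is the largest absolute value of an image in $\C$. On $\K_d\otimes\R$, we let $\|\cdot\|$ be the distance from $\cO_d$. If $1\in\cD$, then $\mathfrak e\in R_\Q$ is the idempotent with $\mathfrak e_1=1$ and all other components zero.

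Let $\lambda\colon R_\infty\to\R$ be the coefficient of $T^{D-1}$ in the basis $1,T,\dots,T^{D-1}$, and put $\psi:=\ee\circ\lambda$. The pairing $\lambda(xy)$ on $R$ is unimodular, as its matrix is antitriangular with ones on the antidiagonal. Hence the maps $h\mapsto\psi(\theta h)$ identify $R_\infty/R$ with the character group of $R$. All tori have measure $1$, and $R_\infty$ carries the corresponding Haar measure. In the coordinates $\chi(\theta)$, one for each conjugate pair, the lattice $R$ has Lebesgue covolume $2^{-t}|\disc F|^{1/2}$, where $t$ is the number of nonreal pairs. This accounts for the constants in $\rho$.

\section{Preliminaries on the singular series}

\subsection{The matrix $\bB$}
The matrix $\bB$ comes from a classical balanced generalized weighing matrix (cf.~\cite{JT}), and the first lemma is standard.

\begin{lemma}\label{lem:B}
If $\chi\ne\chi_0$, then $q^{-(r-1)/2}\chi(\bB)$ is unitary. The symmetric matrix $\chi_0(\bB)$ multiplies $\mathbf1:=(1,\dots,1)$ by $q^{r-1}$, and acts on $\mathbf1^\perp$ as $q^{(r-2)/2}$ times an isometry. The matrix $\bB$ is invertible over $R[1/p]$.
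\end{lemma}
\begin{proof}
The $(i,j)$ entry of $\chi(\bB)\chi(\bB)^*$ is $(q-1)^{-1}\sum_{v\in\F_q^r}\chi(u_i\cdot v)\overline\chi(u_j\cdot v)$. It equals $q^{r-1}$ if $i=j$, and $q^{r-2}(q-1)\mathbbm1[\chi=\chi_0]$ otherwise. Also, each row of $\bB$ has $q^{r-1}$ nonzero entries. This gives the first two claims. It follows that multiplication by $\det\bB$ on $R$ has determinant $\pm$ a power of $p$, which gives the third.
\end{proof}

Let $s_p(j)$ be the sum of the digits of $j$ in base $p$. The next lemma uses a familiar method from design theory; for the incidence matrices of projective spaces, see~\cite{CSX} and its references.

\begin{lemma}\label{lem:smith}
Let $d\in\cD$, and let $\mathfrak p$ be a prime of $\cO_d$ above $p$. Embed $\cO_d/\mathfrak p$ in $\F_q$, and let $1\le k\le q-1$ be such that $[a]_d$ reduces to $a^k$ for all $a\in\F_q^*$. Then the elementary divisors of $\bB_d$ at $\mathfrak p$ are $\mathfrak p^{e_i}$, where
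\[
e_i=\frac{s_p\big(k+i(q-1)\big)-s_p(k)}{p-1}\qquad(0\le i<N).
\]
\end{lemma}
\begin{proof}
Work over the unramified extension of $\Z_p$ with residue field $\F_{q^r}$, and let $\omega$ be its Teichm\"uller character, so that $[a]_d=\omega(a)^k$. A linear change of either variable in $u\cdot v$ multiplies $\bB$ by an invertible monomial matrix. So we may assume that $u_i\in\F_{q^r}$ and $u\cdot v=\Tr(uv)$, with $\Tr$ the trace to $\F_q$.

Let $j$ run over the $N$ integers $k+i(q-1)$. The matrices $(\omega(u_i)^{\pm j})_{i,j}$ are invertible, by orthogonality and because $p\nmid N$. Moreover, for $u\ne0$,
\[
\sum_{i=1}^N\omega(\Tr(uu_i))^k\,\omega(u_i)^{-j}=E_j\,\omega(u)^j,\qquad E_j:=\sum_{\Tr v=1}\omega(v)^{-j}.
\]
Hence $\bB_d$ is equivalent to the diagonal matrix with entries $E_j$.

Let $\mathcal G_j$ be the Gauss sum of $\omega^{-j}$ over $\F_{q^r}$, and let $\mathcal G'$ be that of $\omega^{-k}$ over $\F_q$. Grouping the terms of $\mathcal G_j$ by their trace gives $\mathcal G_j=\mathcal G'E_j$ if $k<q-1$, and $\mathcal G_j=-qE_j$ if $k=q-1$ and $j<q^r-1$. In the remaining case, $E_j=q^{r-1}$. By Stickelberger's theorem~\cite[Chapter~11]{BEW}, the Gauss sum of $\omega^{-j}$ over a field of order $p^f$ has $p$-adic valuation $s_p(j)/(p-1)$ for $0<j<p^f-1$. In all three cases, $E_j$ therefore has valuation $(s_p(j)-s_p(k))/(p-1)$.
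\end{proof}

\subsection{Exponential sums}
For $\alpha\in R_\Q/R$, choose $L$ with $L\alpha=0$, and let $S(\alpha)$ be the average of $\psi(\alpha\,\ba\bB\bb^\top)$ over $\ba,\bb$ modulo $L$. If $1\in\cD$, let $S(\alpha;x,y)$ be the average subject to $\Sigma(\ba)\equiv x$ and $\Sigma(\bb)\equiv y$. Neither depends on $L$.

\begin{lemma}\label{lem:series}
We have $S(\alpha)=\PP[\alpha\ba\bB\in R^N]$. The series $\sum_\alpha S(\alpha)$ and $\sum_\alpha\sup_{x,y}|S(\alpha;x,y)|$ converge, and
\[
\fS(h)=\sum_\alpha S(\alpha)\psi(-\alpha h),\qquad \fS(h;x,y)=\sum_\alpha S(\alpha;x,y)\psi(-\alpha h).
\]
Each of these is the product of its local factors $\fS_\ell$, obtained by letting $L$ run through the powers of $\ell$.
\end{lemma}
\begin{proof}
Let $\Lambda:=R^N$ for the first series, and $\Lambda:=\ker\Sigma$ for the second. The vectors $\ba,\bb$ range over cosets of $\Lambda$. The average over $\bb$ vanishes unless $\psi(\alpha\,\ba\bB\mathbf z^\top)=1$ for all $\mathbf z\in\Lambda$. This gives the formula for $S(\alpha)$. It also bounds both averages by $[\Lambda:\Lambda_\alpha]^{-1}$, where $\Lambda_\alpha$ is the group of $\ba\in\Lambda$ satisfying that condition.

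The $d$-component of $\Lambda\otimes\Q$ has dimension $N_d\in\{N-1,N\}$ over $\K_d$, and $\bB$ is nondegenerate on it by Lemma~\ref{lem:B}. In each component choose an orthogonal basis, scaled so that its $\cO_d$-span lies in $\Lambda$. Let $\Lambda'$ be the sum of these spans, and let $\mathfrak d_d$ be the denominator ideal of $\alpha_d$. The $d$-coordinates of an element of $\Lambda'\cap\Lambda_\alpha$ lie in the product of $\mathfrak d_d$ and a fixed fractional ideal. Therefore
\[
[\Lambda:\Lambda_\alpha]\ge[\Lambda':\Lambda'\cap\Lambda_\alpha]\gg\prod_d\Nm(\mathfrak d_d)^{N_d}.
\]
There are $O(\prod_d\Nm\mathfrak d_d)$ elements $\alpha$ with given denominators, and $N_d\ge3$, so both series converge. The other claims follow from orthogonality and the Chinese remainder theorem.
\end{proof}

\subsection{Local factors}

\begin{lemma}\label{lem:local}
Let $\ba$ be uniform in $R_\ell^N$, and let $J$ be the ideal of $R_\ell$ generated by the entries of $\ba\bB$.
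\begin{enumerate}[label=(\alph*)]
\item We have $\fS_\ell(h)=\E\big[\,[R_\ell:J]\,\mathbbm1[h\in J]\,\big]$.
\item If $R_\ell=\widetilde R_\ell$, then $\fS_\ell(h)$ is the product, over $d\in\cD$ and the primes $\mathfrak l\mid\ell$ of $\cO_d$, of
\[
\sum_{j=0}^{v_{\mathfrak l}(h_d)}\Nm(\mathfrak l)^j(t_j-t_{j+1}),\qquad t_j:=\prod_{i=0}^{N-1}\Nm(\mathfrak l)^{-\max(j-e_i,0)}.
\]
For $\ell=p$, the $e_i$ are given by Lemma~\ref{lem:smith}. For $\ell\ne p$, they vanish, and the product is the Euler factor of $\prod_d\Delta_d(h_d;N)$.
\item If $1\in\cD$ and $\ell\nmid q(q^r-1)$, then $\fS_\ell(h;x,y)$ is the Euler factor of
\[
\Delta_1(Nh_1-q^{r-1}xy;N-1)\prod_{d>1}\Delta_d(h_d;N).
\]
\item We have $\fS(h)\asymp1$, and each $\fS_\ell(0)$ is a computable rational number.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\ba$, the value $\ba\bB\bb^\top$ is uniform in $J$. With $J_k:=J+\ell^kR_\ell$, it follows that $\fS_\ell(h)$ is the limit of $\E[\,[R_\ell:J_k]\mathbbm1[h\in J_k]\,]$. Monotone convergence gives $\E[R_\ell:J]=\fS_\ell(0)<\infty$, and dominated convergence then gives (a).

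In (b), the ring $R_\ell$ is a product of discrete valuation rings. In each of them, the Smith normal form shows that $\PP[J\subseteq\mathfrak l^j]=t_j$. If all $e_i$ vanish, as they do for $\ell\ne p$ by Lemma~\ref{lem:B}, then the displayed sum is $(1-\Nm(\mathfrak l)^{-N})\sum_{j\le v_{\mathfrak l}(h_d)}\Nm(\mathfrak l)^{j(1-N)}$.

In (c), the conditioning affects only the component $d=1$. Since $\ell\nmid N$, we have $\Z_\ell^N=\Z_\ell\mathbf1\oplus\mathbf1^\perp$. By Lemma~\ref{lem:B}, that component of the form is $q^{r-1}xy/N$ plus a unimodular bilinear form of rank $N-1$. Now argue as in (b).

Each entry of $\ba\bB$ is uniform in $R_\ell$, because each column of $\bB$ contains a unit. Hence $\fS_\ell(h)\ge\PP[J=R_\ell]>0$. Together with (b) and Lemma~\ref{lem:series}, this gives $\fS(h)\asymp1$.

By (b), $\fS_p(0)$ is rational. For $\ell\ne p$, the ideal $J$ is generated by the entries of $\ba$. Choose $k$ with $\ell^k\widetilde R_\ell\subseteq R_\ell$. Almost surely $\ba=\varpi\ba'$, where $\varpi=(\varpi_{\mathfrak l}^{j_{\mathfrak l}})_{\mathfrak l}$ is a tuple of powers of fixed uniformizers and the entries of $\ba'$ generate the unit ideal of $\widetilde R_\ell$. The $R_\ell$-span $J'$ of these entries contains $\ell^k\widetilde R_\ell$, so it depends only on $\ba'$ modulo $\ell^k$. We have
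\[
[R_\ell:J]=\Nm(\varpi)\,[\widetilde R_\ell:J']\big/[\widetilde R_\ell:R_\ell],
\]
and multiplication by $\varpi$ scales the measure by $\Nm(\varpi)^{-N}$. The condition $\varpi\ba'\in R_\ell^N$ depends only on $\varpi$ and $\ba'$ modulo $\ell^k$, and the $\mathfrak l$-component of $\varpi$ vanishes modulo $\ell^k$ for large $j_{\mathfrak l}$. Thus $\E[R_\ell:J]$ is a finite rational combination of products of geometric series with ratios $\Nm(\mathfrak l)^{1-N}$.
\end{proof}

\section{Further preliminaries}

In this section we assume the hypotheses of one of the cases \ref{i}--\ref{iii} of Theorem~\ref{thm:main}. Put $V_1:=n^{3/2}$, $V_d:=(mn)^{[\K_d:\Q]/2}$ for $d>1$, and $V:=\prod_{d\in\cD}V_d$. The required error term is $o(1/V)$ in every case.

\subsection{Two random walks}
Let $\mathbf X$ and $\mathbf Y$ be independent uniform matrices over $\F_q$, of sizes $m\times r$ and $r\times n$. With probability $1-O(q^{-m})$ both have rank $r$. Conditionally on this event, $\mathbf{XY}$ is distributed as $\bM$, since every matrix of rank $r$ has exactly $|\mathrm{GL}_r(\F_q)|$ such factorizations (cf.~\cite[Section~4]{S2}). As $q^{-m}=o(1/V)$, we may replace $\bM$ by $\mathbf{XY}$.

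Define $\iota\colon\F_q^r\to R^N$ by letting $\iota(au_i)$, for $a\in\F_q$, have $i$th entry $[a]$ and all other entries zero. Then $[u\cdot v]=\iota(u)\bB\iota(v)^\top$. From now on, $\ba$ is the sum of $\iota$ over the rows of $\mathbf X$, and $\bb$ is its sum over the columns of $\mathbf Y$. We get
\begin{equation}\label{eq:inv}
\PP[\ct(\mathbf{XY})=h]=\int_{R_\infty/R}\Phi(\theta)\psi(-\theta h)\,d\theta,\qquad\Phi(\theta):=\E\,\psi(\theta\,\ba\bB\bb^\top).
\end{equation}
Let $m'$ and $n'$ count the nonzero rows of $\mathbf X$ and the nonzero columns of $\mathbf Y$. If $1\in\cD$, then $m'=\Sigma(\ba)$, $n'=\Sigma(\bb)$, and $\E[\ba\bB\bb^\top\mid\mathbf X]=(1-q^{-1})nm'\mathfrak e$. Hence
\begin{equation}\label{eq:dec}
\ba\bB\bb^\top=\Big(\mu_{\F_q^*}+\tfrac{q-1}{q}\big(n(m'-\E m')+m(n'-\E n')\big)\Big)\mathfrak e+(\ba-\E\ba)\bB(\bb-\E\bb)^\top ,
\end{equation}
which is the decomposition of~\cite[Section~5]{S2} in our notation.

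\subsection{Minor arcs}
Put $\nu_1:=\lfloor(1-q^{-1})m\rfloor$ and $\nu_d:=0$ for $d>1$. Writing $k:=[\K_d:\Q]$, define a function on the torus $(\K_d\otimes\R)/\cO_d$ by
\[
f_d(\theta):=m^{-k/2}\sum_{x\in\cO_d}\exp\big({-c_0}|x-\nu_d|^2/m-c_0n\|\theta x\|^2\big),
\]
where $c_0>0$ is a small constant. Clearly $f_d\ll1$.

\begin{lemma}\label{lem:prod}
We have $|\Phi(\theta)|\ll\prod_{d\in\cD}f_d(\theta_d)^N$.
\end{lemma}
\begin{proof}
The values of $\iota$ include $0$ and generate the group $R^N$. Hence, for $u$ uniform in $\F_q^r$ and $\mathbf z\in R_\infty^N$,
\begin{equation}\label{eq:step}
|\E\,\psi(\mathbf z\,\iota(u)^\top)|\le\exp\big({-c}\dist(\mathbf z,R^N)^2\big).
\end{equation}
Averaging first over $\mathbf Y$, we obtain
\begin{equation}\label{eq:cond}
|\Phi(\theta)|\le\E\exp\big({-cn}\dist(\theta\ba\bB,R^N)^2\big).
\end{equation}
Split the sum defining $\ba$ into two halves. By \eqref{eq:step} and Fourier inversion, each half has point probabilities $O(m^{-DN/2})$. If $\ba=\mathbf x$, then one half deviates from its mean by at least $|\mathbf x-\E\ba|/2$. Conditioning on that half and using Hoeffding's inequality gives
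\[
\PP[\ba=\mathbf x]\ll m^{-DN/2}\exp(-c|\mathbf x-\E\ba|^2/m).
\]
As $\bB$ is invertible over $R_\Q$, the same bound holds for $\ba\bB$. The $d$-component of each entry of $\ba\bB$ has mean $\nu_d+O(1)$. Insert this bound in \eqref{eq:cond}, extend the summation to $\cO^N$, and replace the distance from $R^N$ by the distance from $\cO^N$. By equivalence of norms, the result is bounded by the stated product.
\end{proof}

\begin{lemma}\label{lem:large}
Let $k=[\K_d:\Q]$ and $1\le H\le c_1\sqrt m$, where $c_1>0$ is small enough. If $f_d(\theta)\ge H^{-k}$, then there is a nonzero $y\in\cO_d$ with
\[
|y|\ll H,\qquad\|\theta y\|\ll H/\sqrt{mn},
\]
and, when $d=1$, also $\|\theta y\nu_1\|\ll H/\sqrt n$.
\end{lemma}
\begin{proof}
For $x\in\cO_d$, let $x'\in\cO_d$ be nearest to $\theta x$, and consider the point
\[
\big((x-\nu_d)/\sqrt m,\ \sqrt n\,(\theta x-x')\big)\in(\K_d\otimes\R)^2.
\]
Tile this space by cubes of a fixed diameter less than $1/2$. If $j$ denotes the distance of a cube from the origin, then the sum of $(1+j)^ke^{-c_0j^2}$ over all cubes is finite. Hence some cube contains $P\gg(1+j)^km^{k/2}H^{-k}$ of our points, and $P\ge2$ if $c_1$ is small.

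Let $(z_1,z_1')$ and $(z_2,z_2')$ be two differences of pairs $(x,x')$ belonging to this cube. The algebraic integer
\[
z_1z_2'-z_2z_1'=z_2(\theta z_1-z_1')-z_1(\theta z_2-z_2')
\]
has all its conjugates smaller than $1$ in absolute value, since $m\le n$. So it vanishes. All the differences therefore lie on one line of $\K_d^2$, and the $P$ points lie in a real affine space of dimension $k$. By the pigeonhole principle, two of them are at distance $O(P^{-1/k})$. The difference $y\ne0$ of the corresponding elements $x$ satisfies
\[
|y|\ll\frac H{1+j},\qquad\|\theta y\|\ll\frac{H}{(1+j)\sqrt{mn}}.
\]
If $d=1$, then any $x$ from the cube gives $\|\theta y\nu_1\|\le|y|\,\|\theta x\|+|x-\nu_1|\,\|\theta y\|\ll H/\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:minor}
Let $d\in\cD$. Then $\int f_d^N\ll1/V_d$, and $\int f_d^{4N/5}\ll1/V_d$ if $m\asymp n$. Moreover, for each $\varepsilon>0$ there are positive integers $L,Q$ such that, for large $m$, the integral of $f_d^N$ outside $L^{-1}\cO_d+\{\tau:|\tau|\le Q/\sqrt{mn}\}$ is at most $\varepsilon/V_d$.
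\end{lemma}
\begin{proof}
In Lemma~\ref{lem:large} there are $O(H^k)$ choices of $y$, and multiplication by each of them preserves the measure of the torus. For $d>1$, the set $\{f_d\ge H^{-k}\}$ thus has measure $O(H^{2k}/V_d)$. For $d=1$, we have $\nu_1\asymp m\asymp n$. The numbers $\beta$ with $\|\beta\|\ll H/n$ and $\|\beta\nu_1\|\ll H/\sqrt n$ lie in $O(H)$ intervals of length $O(Hn^{-3/2})$. So in all cases $\{f_d\ge H^{-k}\}$ has measure $O(H^{3k}/V_d)$, for $1\le H\le c_1\sqrt m$.

Let $\gamma$ be one of the two exponents in the statement, so that $\gamma\ge16/5$. A dyadic decomposition gives
\[
\int_{f_d<H^{-k}}f_d^\gamma\ll H^{-1/5}/V_d+m^{-k\gamma/2}.
\]
The last term is $o(1/V_d)$ by our hypotheses on $m$ and $n$. Taking $H=1$ and using $f_d\ll1$ proves the two integral bounds. For the last claim, fix a large $H$, and take $L$ divisible by all the possible values of $y$.
\end{proof}

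\subsection{Major arcs}
Let $U$ be a random element of $R_\infty$ whose density, in cases \ref{i}, \ref{ii}, \ref{iii} respectively, is
\[
\rho(h),\qquad\rho(h)\varphi_{\F_q^*}(h_1),\qquad\rho(h)\frac{\sqrt q}\kappa G^\R_{N-1}(\sqrt q\,h_1/\kappa).
\]
Put $\widehat U(\tau):=\E\,\psi(\tau U)$. For $\alpha\in R_\Q/R$, define
\[
\Psi_\alpha(\tau):=\begin{cases}S(\alpha)\,\widehat U(\tau)&\text{in cases \ref{i} and \ref{ii}},\\[2pt]
\E\big[S(\alpha;m',n')\psi(\tau w\mathfrak e)\big]\,\widehat U(\tau)&\text{in case \ref{iii}}.\end{cases}
\]
Let $\mathcal B_Q:=\{\tau\in R_\infty:|\tau|\le Q/\sqrt{mn}\}$.

\begin{lemma}\label{lem:major}
For fixed $\alpha$ and $Q$, we have $\Phi(\alpha+\tau)=\Psi_\alpha(\tau)+o(1)$ uniformly on $\mathcal B_Q$.
\end{lemma}
\begin{proof}
Fix $L$ with $L\alpha=0$. We use the central limit theorem in the following form. Consider a sum of independent copies of a finitely supported lattice vector, and let $\Lambda$ be generated by the differences of its values. Modulo $L\Lambda$, the sum is asymptotically uniform in its coset of $\Lambda$, and asymptotically independent of its normal limit. Indeed, at a nontrivial character of $\Lambda/L\Lambda$, the joint characteristic function is a growing power of a number whose modulus stays away from $1$.

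For $u$ uniform in $\F_q^r$, orthogonality gives
\[
\E\big[\chi(\iota(u)_i)\overline{\chi'(\iota(u)_j)}\big]=(q-1)q^{-r}\,\mathbbm1[i=j,\ \chi=\chi'],
\]
and $\E\chi(\iota(u))=0$ for $\chi\ne\chi_0$. So, for $\chi\ne\chi_0$, the vector $\chi(\ba)/\sqrt{(q-1)q^{-r}m}$ tends to a standard normal vector, which is real or circular complex according as $\chi$ is real or not. The limits for distinct pairs $\{\chi,\overline\chi\}$ are independent of each other and of the normal limit of $\chi_0(\ba)$. The same holds for $\bb$. By Lemma~\ref{lem:B} and unitary invariance, the variables $\chi(\ba\bB\bb^\top)/\kappa$ tend to independent variables with densities $G_N^\R$ or $G_N^\C$, independently of $\ba,\bb$ modulo $L$. Characteristic functions converge locally uniformly, so case \ref{i} follows.

In case \ref{ii}, we may pass to a subsequence on which $m/n$ converges and $n^{3/2}|\tau_1|$ is bounded or tends to infinity. If it is bounded, the same argument applies. In fact, by \eqref{eq:dec}, the standardized weight differs from a standardized linear combination of $m'$ and $n'$ by a term tending to $0$ in probability.

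If $n^{3/2}|\tau_1|\to+\infty$, then $\Psi_\alpha(\tau)\to0$. Suppose that $|\Phi(\alpha+\tau)|\gg1$ along a subsequence, and put $\xi:=L(1-q^{-1})\tau_1=O(1/n)$. The first entry $x$ of $\chi_0(\ba\bB)$ is binomial with mean $(1-q^{-1})m$, and \eqref{eq:cond} gives $\E\exp(-cnL^{-2}\|L\tau_1x\|^2)\gg1$. By Chebyshev's inequality, $\|\xi m\|\ll n^{-1/2}$. Exchanging $\mathbf X$ and $\mathbf Y$ gives $\|\xi n\|\ll n^{-1/2}$. The integers $j$ and $i$ nearest to $\xi m$ and $\xi n$ are bounded, and $im-jn=O(\sqrt n)$. By \eqref{eq:nonres} and $m\asymp n$, both are eventually zero. Then $\tau_1=O(n^{-3/2})$, a contradiction.

In case \ref{iii}, condition on $m'$ and $n'$. Outside an event of probability $o(1)$, both $m'/m$ and $n'/n$ are $1-q^{-r}+o(1)$. Put $\widetilde\ba:=\ba-(m'/N)\mathfrak e\mathbf1$ and $\widetilde\bb:=\bb-(n'/N)\mathfrak e\mathbf1$. Lemma~\ref{lem:B} gives
\[
\ba\bB\bb^\top=w\mathfrak e+\widetilde\ba\bB\widetilde\bb^\top .
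\]
The steps of the two walks are now uniform on the nonzero vectors of $\F_q^r$, mapped by $\iota$, so that $\Lambda=\ker\Sigma$. The limits for $\chi\ne\chi_0$ are unchanged, while $\chi_0(\widetilde\ba)/\sqrt{(q-1)q^{-r}m}$ tends to an independent standard normal vector of $\mathbf1^\perp$, and likewise for $\widetilde\bb$. By Lemma~\ref{lem:B}, the limit of $\sqrt q\,\chi_0(\widetilde\ba\bB\widetilde\bb^\top)/\kappa$ has density $G_{N-1}^\R$. The conditional expectation of $\psi((\alpha+\tau)\ba\bB\bb^\top)$ is therefore $S(\alpha;m',n')\psi(\tau w\mathfrak e)\widehat U(\tau)+o(1)$, uniformly. Averaging over $m',n'$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:Psi}
Fix $\alpha$. Then $\int_{R_\infty}|\Psi_\alpha|\ll_\alpha1/V$. For each $\varepsilon>0$, the part of this integral outside $\mathcal B_Q$ is at most $\varepsilon/V$ if $Q$ is large enough in terms of $\alpha$ and $\varepsilon$. Also, $\int_{\mathcal B_Q}|\Psi_\alpha|^{4/5}\ll_{\alpha,Q}1/V$.
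\end{lemma}
\begin{proof}
The characteristic functions of $G_k^\R$ and $G_k^\C$ are $(1+t^2)^{-k/2}$ and $(1+|t|^2/4)^{-k}$. Hence $\widehat U(\tau)$ is a product, over the pairs $\{\chi,\overline\chi\}$, of factors that are $O((1+\sqrt{mn}\,|\chi(\tau)|)^{-3})$. In case \ref{ii}, the factor of $\chi_0$ is $O(\exp(-cn^3\tau_1^2))$. This settles cases \ref{i} and \ref{ii}.

In case \ref{iii}, we have $\psi(\tau w\mathfrak e)=\ee(\xi m'n')$, where $\xi$ is a fixed nonzero multiple of $\tau_1$. Let $L\alpha=0$, and expand $S(\alpha;m',\cdot)$ in additive characters modulo $L$. Averaging over $n'$ gives
\[
|\Psi_\alpha(\tau)|\le|\widehat U(\tau)|\sum_{j=1}^{L}\E\exp\big({-cn}\|\xi m'+j/L\|^2\big).
\]
We have $m'\ge m/2$ outside an event of exponentially small probability. So each expectation has integral $O(n^{-3/2})$ as $\xi$ runs over any interval of length $1/n$. With the decay of $\widehat U$, this gives the first two claims. On $\mathcal B_Q$ we have $\xi\ll Q/n$, and Hoeffding's inequality bounds each expectation by $O(\exp(-c'n\|\xi\,\E m'+j/L\|^2))$, with $c'>0$ depending on $Q$. This gives the third.
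\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The claims about $\fS(h)$ are contained in Lemma~\ref{lem:local}. Fix $\varepsilon>0$. The projection $R_\infty/R\to R_\infty/\cO$ preserves measure, and $R$ has finite index in $\cO$. Hence Lemmas~\ref{lem:prod} and~\ref{lem:minor} provide $L$ and $Q$ such that, for large $m$, the integral of $|\Phi|$ outside the sets
\[
\alpha+\mathcal B_Q\qquad(\alpha\in L^{-1}R/R)
\]
is at most $\varepsilon/V$. Replace $L$ by a multiple, so that the terms with $L\alpha\ne0$ contribute at most $\varepsilon$ to the convergent series of Lemma~\ref{lem:series}. Then enlarge $Q$, using Lemma~\ref{lem:Psi}, so that
\[
\sum_{L\alpha=0}\int_{R_\infty\setminus\mathcal B_Q}|\Psi_\alpha|\le\varepsilon/V .
\]
For large $m$, the sets $\alpha+\mathcal B_Q$ are disjoint. We claim that, for each of them,
\begin{equation}\label{eq:L1}
\int_{\mathcal B_Q}|\Phi(\alpha+\tau)-\Psi_\alpha(\tau)|\,d\tau=o(1/V).
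\end{equation}
In case \ref{i}, this follows from Lemma~\ref{lem:major}, because $\mathcal B_Q$ has measure $O_Q(1/V)$. In the other cases, the integral is at most
\[
\sup_{\tau\in\mathcal B_Q}|\Phi(\alpha+\tau)-\Psi_\alpha(\tau)|^{1/5}\left(\int_{R_\infty/R}|\Phi|^{4/5}+\int_{\mathcal B_Q}|\Psi_\alpha|^{4/5}\right),
\]
which is $o(1/V)$ by Lemmas~\ref{lem:prod} and~\ref{lem:minor}--\ref{lem:Psi}.

From \eqref{eq:inv} and \eqref{eq:L1} we get, for large $m$ and uniformly in $h$,
\[
\PP[\ct(\mathbf{XY})=h]=\sum_{L\alpha=0}\psi(-\alpha h)\int_{R_\infty}\Psi_\alpha(\tau)\psi(-\tau h)\,d\tau+O(\varepsilon/V).
\]
Let $p_U$ be the density of $U$. By Fourier inversion, the integral is $S(\alpha)p_U(h)$ in cases \ref{i} and \ref{ii}, and $\E[S(\alpha;m',n')p_U(h-w\mathfrak e)]$ in case \ref{iii}. Lemma~\ref{lem:Psi} with $\alpha=0$ shows that $p_U(h)$, respectively $\E\,p_U(h-w\mathfrak e)$, is $O(1/V)$. Extending the sum to all $\alpha$ thus costs $O(\varepsilon/V)$. By Lemma~\ref{lem:series}, the complete sum is the main term in the theorem. Since $\varepsilon$ is arbitrary, Theorem~\ref{thm:main} follows. \qed

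\section{Proofs of Theorems~\ref{thm:A} and~\ref{thm:bal}}

\subsection{Proof of Theorem~\ref{thm:A}}
Let $\cD$ consist of all the divisors of $q-1$, and put $\vartheta:=T^{q-2}\sum_{a\in\cA}[a^{-1}]$. Then $\ct_\cA=\lambda(\vartheta\ct)$, $\vartheta_1=|\cA|$, and $\lambda(\vartheta\mathfrak e)=|\cA|/(q-1)$. The coefficients of $\vartheta$ are coprime, so the series
\[
\fS_\cA(k):=\sum_{\beta\in\Q/\Z}S(\beta\vartheta)\,\ee(-\beta k)
\]
converges absolutely by Lemma~\ref{lem:series}.

By the same lemma, $S(\beta\vartheta)$ is a multiplicative function of the denominator of $\beta$. Evaluating the Ramanujan sums, we find that the factor of $\fS_\cA(k)$ at $\ell$ is
\[
\sum_{j=0}^{v_\ell(k)}\ell^j(t_j-t_{j+1}),\qquad t_j:=S(\ell^{-j}\vartheta).
\]
The $t_j$ are nonincreasing. Also $t_1<1$, since $\vartheta\notin\ell R$ and $\bB$ has a unit entry. So this factor is at least $1-t_1>0$. Suppose that $\ell$ divides neither $q(q-1)$ nor the norm of any nonzero $\vartheta_d$. Then
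\[
t_j=\prod_{\vartheta_d\ne0}\ell^{-jN[\K_d:\Q]}=\ell^{-js},
\]
and the factor is that of $\Delta_1(k;s)$. Hence $C_\cA(k):=\fS_\cA(k)/\Delta_1(k;s)$ has the stated properties.

Assume \eqref{eq:nonres}. We have
\[
\PP[\ct_\cA(\mathbf{XY})=k]=\int_0^1\Phi(t\vartheta)\,\ee(-tk)\,dt,\qquad|\Phi(t\vartheta)|\ll f_1(|\cA|t)^N,
\]
by Lemma~\ref{lem:prod}. By Lemma~\ref{lem:minor}, $\int_0^1|\Phi(t\vartheta)|^{4/5}\,dt\ll n^{-3/2}$. By the same lemma, for suitable $L$ and $Q$, the numbers $t$ at distance more than $Q/n$ from $L^{-1}\Z$ contribute at most $\varepsilon n^{-3/2}$ to the integral of $|\Phi(t\vartheta)|$. For fixed $\beta\in\Q$ and $|t|\le Q/n$, Lemma~\ref{lem:major} in case \ref{ii} gives
\[
\Phi((\beta+t)\vartheta)=S(\beta\vartheta)\,\ee(t\mu_\cA)\exp(-2\pi^2\sigma_\cA^2t^2)+o(1).
\]
Here we used that the variance-gamma factors of $\widehat U(t\vartheta)$ are $1+o(1)$ when $|t|\le n^{-5/4}$, while the normal factor is $o(1)$ otherwise. The argument of Section~\ref{sec:main}, on the circle and with $V=n^{3/2}\asymp\sigma_\cA$, now gives \eqref{eq:A}.

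Conversely, suppose that $im-jn=O(\sqrt n)$ along a subsequence, for some fixed $i,j>0$. Put $t:=iq/(|\cA|n)$. By \eqref{eq:dec}, up to an integer and a nonrandom term, $t\ct_\cA(\mathbf{XY})$ equals
\[
\frac{im-jn}{n}\,(n'-\E n')+t\,\lambda\big(\vartheta(\ba-\E\ba)\bB(\bb-\E\bb)^\top\big).
\]
Along a further subsequence, this converges in distribution to a real polynomial $P$ of degree at most two in a standard normal vector. After an orthogonal change of variables, $\E\,\ee(P)$ is a product of one-dimensional Gaussian integrals, none of which vanishes. Thus $\Phi(t\vartheta)$ does not tend to $0$.

On the other hand, $\ct_\cA(\mathbf{XY})$ has mean $\mu_\cA$ and variance $O(\sigma_\cA^2)$ by \eqref{eq:dec}. If \eqref{eq:A} held, then summing it over $|k-\mu_\cA|\le Q\sigma_\cA$, with $Q$ arbitrarily large, would give
\[
\Phi(t\vartheta)=\sum_{\beta\in\Q/\Z}S(\beta\vartheta)\sum_{k\in\Z}\varphi_\cA(k)\,\ee((t-\beta)k)+o(1).
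\]
The inner sums are bounded. Each tends to $0$ by Poisson summation, because $t\asymp1/n$ and so $\sigma_\cA\|t-\beta\|\to+\infty$. Dominated convergence gives $\Phi(t\vartheta)\to0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:bal}}
Take $F=1+T+\dots+T^{q-2}$, so that $|\disc F|=(q-1)^{q-3}$. The nonzero elements occur equally often exactly when $\ct(\bM)=0$. By Theorem~\ref{thm:main}\ref{i}, the probability of this event is asymptotic to $\fS(0)\rho(0)$, where
\[
\rho(0)=\frac{(q^{r+1}/(mn))^{(q-2)/2}}{(q-1)^{(q-1)/2}\,(2\pi(N-1))^{\lfloor(q-2)/2\rfloor}}\left(\frac{\Gamma((N-1)/2)}{2\sqrt\pi\,\Gamma(N/2)}\right)^{\mathbbm1[q\text{ odd}]} .
\]
By Lemma~\ref{lem:local}, $\fS(0)$ is a computable positive rational multiple of
\[
\prod_{d\in\cD}\Delta_d(0;N)=\prod_{d\in\cD}\frac{\zeta_{\K_d}(N-1)}{\zeta_{\K_d}(N)}.
\]
This proves the general formula.

For $q=3$ and $r=2$, we have $R=\Z$, $N=4$, and $\rho(0)=3\sqrt3/(8\sqrt{mn})$. Lemma~\ref{lem:smith} gives the exponents $0,0,1,1$, and hence $\fS_3(0)=16/13$. The Euler factor of $\zeta(3)/\zeta(4)$ at $3$ is $40/39$, and all the other factors agree by Lemma~\ref{lem:local}(b). Therefore $\fS(0)=\frac65\zeta(3)/\zeta(4)=108\,\zeta(3)/\pi^4$, which gives the stated constant. \qed

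\begin{remark}\label{rmk}
The exponent $N-1$ in Theorem~\ref{thm:bal} and Theorem~\ref{thm:main}\ref{i} cannot be increased. When $1\notin\cD$, the classical local limit theorem gives $\PP[\ba=0]\asymp m^{-DN/2}$. This event forces $\ct(\mathbf{XY})=0$, and its probability is of larger order than $(mn)^{-D/2}$ if $n/m^{N-1}\to+\infty$.

For $(q,r)=(2,2)$ we have $N=3$, and the proof of Lemma~\ref{lem:minor} just fails for $d=1$. Given $m'$ and $n'$, the weight is then a quadratic polynomial in four variables, so this case seems to call for Kloosterman's refinement of the circle method.
\end{remark}

\end{document}
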